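# Generalized Model Counting for Unions of Conjunctive Queries: Functional Dependencies, Repairs, and Hardness Modulo Almost All Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized model counting problem asks how many subsets of a database satisfy a query and contain a prescribed set of deterministic tuples. Kenig and Suciu proved that it is #P-hard for every unsafe Union of Conjunctive Queries (UCQ). We extend their theorem in two ways. First, we allow any fixed set of functional dependencies and count only the subsets that satisfy them. For every Boolean UCQ this problem is in polynomial time or #P-hard, and the classification is decidable. Second, in the hard case, computing the count modulo $p$ is $\#_p\mathrm P$-hard for all but finitely many primes $p$. This strengthens the theorem even without dependencies. Exceptions cannot be avoided, since every prime is an exception for some unsafe query. We also derive a dichotomy of the same form for counting the subset repairs that satisfy a UCQ under functional dependencies. That question had been left open already for conjunctive queries with self-joins and composite primary keys.

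## 1 Introduction

Let $Q$ be a Boolean UCQ and $\Sigma$ a set of functional dependencies (FDs). Given a database $D$ and deterministic tuples $D_1\subseteq D$, the *generalized model counting problem* asks for the number of sets $W$ with $D_1\subseteq W\subseteq D$ that satisfy both $\Sigma$ and $Q$.

When $\Sigma$ is empty, this amounts to evaluating $Q$ on a tuple-independent database with probabilities in $\{0,1/2,1\}$. Dalvi and Suciu [7] divided the UCQs into *safe* queries, which are tractable for all probabilities, and *unsafe* queries, which are #P-hard. Kenig and Suciu [10] showed that the three values $0,1/2,1$ already make every unsafe query hard.

In this paper we prove a dichotomy for all pairs $(\Sigma,Q)$, with self-joins and constants allowed. On the hard side we prove more than #P-hardness: for all but finitely many primes $p$, it is hard to find the last base-$p$ digit of the count.

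### 1.1 Significance

Dependencies change which queries are hard. The query $\exists x\exists y\,(R(x,y)\wedge S(y))$ is safe, but it becomes hard when the first attribute of $R$ is a key. For self-join-free conjunctive queries with keys and *arbitrary* probabilities, such effects were classified by Dalvi, Ré and Suciu [6].

A counting problem offers no probabilities to adjust, and dependencies add a further obstacle. A reduction cannot make a tuple deterministic if that tuple conflicts with its own copies elsewhere in the construction. We show that unweighted counting is nevertheless hard whenever our algorithm for the weighted problem does not apply.

A different line of work removes the deterministic tuples, for several classes of queries without dependencies [1, 2]. We keep them.

### 1.2 Subsets versus Repairs

A *repair* of $D$ is a maximal subset that satisfies $\Sigma$. Maslowski and Wijsen classified the problem of counting the repairs that satisfy a conjunctive query under primary keys, when the query has no self-joins [12] or every key has one attribute [13]. Calautti, Livshits, Pieris and Schneider [4] extended the self-join-free case to FDs, and recorded self-joins with composite keys as open. We settle the problem for all UCQs and all FDs, by relating it to generalized model counting for another query.

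### 1.3 Counting Modulo a Prime

Hardness of a count does not imply hardness of its residues, and the following proposition limits what can be proved.

**Proposition 1.1.** *For every prime $p$ there is an unsafe UCQ whose generalized model count, with $\Sigma=\emptyset$, can be computed modulo $p$ in polynomial time.*

*Proof.* The Fibonacci numbers are periodic modulo $p$, so $p\mid F_{k+1}$ for some $k\ge2$. Take the unsafe query $H_k$ of [7]. Its disjuncts are $R(x)\wedge S_1(x,y)$, the queries $S_i(x,y)\wedge S_{i+1}(x,y)$ for $i<k$, and $S_k(x,y)\wedge T(y)$.

It suffices to count non-models. Fix the truth values of all tuples $R(a)$ and $T(b)$. Each pair $(a,b)$ then contributes a factor that counts the allowed choices of $S_1(a,b),\dots,S_k(a,b)$. If one of these tuples is absent or deterministic, the factor is a function of $R(a)$ times a function of $T(b)$. Otherwise it is given by the matrix
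$$\begin{pmatrix}F_{k+2}&F_{k+1}\\F_{k+1}&F_k\end{pmatrix},$$
which is diagonal modulo $p$. Only unary weights and equality constraints remain. The sum therefore splits over connected components, each with two terms. ∎

### 1.4 From Final Queries to Minimal Gadgets

The proof in [10] simplifies the query until it is *final*. We instead simplify a database gadget until a matrix associated with it has rank two. We borrow two observations from [10, Lemmas 1.1 and 1.2]: a quadratic polynomial cannot have three roots, and a connected lineage yields a nonzero determinant.

We then treat gadgets as elements of an algebra, as Freedman, Lovász and Schrijver [9] do for graph parameters, and combine them into networks in the style of Holant problems [3]. Paths of gadgets generate a Zariski-dense group of $2\times2$ matrices. Modulo almost every prime such a group contains $\mathrm{PSL}_2(\mathbb F_p)$, which is a simple case of strong approximation [14]. This replaces interpolation and gives the modular result.

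Our algorithm builds on Möbius inversion and separator variables [7], and on branching over tuples with a constant key [6, 12]. Its main difficulty is that branching names new constants, which create new constant keys. To pass from keys to FDs we use the left-hand-side chains of Livshits, Kimelfeld and Wijsen [11].

### 1.5 Organization

Section 2 states the results and reduces them to a hardness theorem and an algorithm. These are proved in Sections 3 and 4. Appendix A handles the passage from keys to FDs, and Appendix B handles repairs.

## 2 Problem Statement

A *schema* consists of finitely many relations and a set $\Sigma$ of FDs. Some relations without FDs may be declared *exogenous*, meaning that their tuples are always deterministic. The others are *endogenous*. A *database* is a finite set of tuples, and $A^{\rm x}$ denotes the exogenous part of $A$. A database is *consistent* if it satisfies $\Sigma$. Two tuples *conflict* if together they violate $\Sigma$.

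Fix a rational $\lambda>0$. The problem $\mathrm{GFOMC}_\lambda(\Sigma,Q)$ takes $D^{\rm x}\subseteq D_1\subseteq D$ and returns the sum of $\lambda^{|W\setminus D_1|}$ over all consistent $W\models Q$ with $D_1\subseteq W\subseteq D$. Plain counting is the case $\lambda=1$. For $\Sigma=\emptyset$, the value $\lambda=c/(1-c)$ corresponds to probabilities in $\{0,c,1\}$.

**Theorem 2.1** ([10]). *Without FDs and exogenous relations, $\mathrm{GFOMC}_\lambda(\emptyset,Q)$ is #P-hard for every unsafe UCQ $Q$.*

In the weighted problem $\mathrm{WMC}(\Sigma,Q)$ we have $D_1=D^{\rm x}$, and the input gives each endogenous tuple its own positive rational weight in place of $\lambda$. Deterministic tuples can be simulated: give them a common weight $x$, and interpolate the coefficient of $x^m$, where $m$ is their number.

All reductions are polynomial-time Turing reductions. A problem is *$\#_p\mathrm P$-hard* if computing any #P function modulo $p$ reduces to it. We call a counting problem *robustly hard* if it is #P-hard and, for all but finitely many primes $p$, computing its value modulo $p$ is $\#_p\mathrm P$-hard. Our main results are as follows.

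**Theorem 2.2.** *For every schema and every Boolean UCQ $Q$, one of the following holds, and an algorithm can select one that holds.*

1. *$\mathrm{WMC}(\Sigma,Q)$ is in PTIME, and hence so is every $\mathrm{GFOMC}_\lambda(\Sigma,Q)$.*
2. *For every rational $\lambda>0$, $\mathrm{GFOMC}_\lambda(\Sigma,Q)$ is robustly hard, even when each tuple conflicts with a bounded number of others.*

**Theorem 2.3.** *For every set $\Sigma$ of FDs and every Boolean UCQ $Q$, counting the repairs that satisfy $Q$ is in PTIME or robustly hard. An algorithm can select a case that holds.*

**Corollary 2.4.** *In Theorem 2.1, "#P-hard" can be replaced by "robustly hard".*

Indeed, suppose case 1 held for an unsafe query. By [7], every #P function would be in PTIME, and then every problem would be robustly hard.

We need some notation to state the two technical theorems. Let $C$ be a finite set of constants.

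- $A\to_CB$ means that some homomorphism from $A$ to $B$ fixes $C$ pointwise.
- A *copy over $C$* renames the constants outside $C$ injectively to constants outside $C$.
- $A\oplus_CB$ is the union of copies of $A$ and $B$ over $C$ that share no constant outside $C$.
- A tuple is *inside* $C$ if all its constants are in $C$.
- A nonempty database is *$C$-connected* if its tuples are connected by the relation "share a constant outside $C$".

**Definition 2.5.** A *local constraint* over $C$ is a map $\kappa$ from databases to $\{0,1\}$, invariant under copies over $C$, such that for some $q\ge2$:

- **(K1)** $\kappa(A)=0$ iff $A$ contains a $C$-connected $M$ with $|M|\le q$ and $\kappa(M)=0$.
- **(K2)** $\kappa(A)=0$ if $A$ is inconsistent or has an endogenous tuple inside $C$.
- **(K3)** Suppose $\kappa(A)=1$, $A'$ is consistent, $A'\to_CA$, and every endogenous tuple of $A'$ is a copy over $C$ of a tuple of $A$. Then $\kappa(A')=1$.

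A *link* of a database $H$ is an inclusion-minimal set $X$ of endogenous tuples of $H$ with $\kappa(H^{\rm x}\cup X)=0$, provided $|X|\ge2$. We call $\kappa$ *rootless* if some database has a family of links, connected through shared tuples, such that no constant outside $C$ occurs in all their tuples.

**Theorem 2.6.** *If $\kappa$ is rootless, then the problem $\#\kappa$ of computing*
$$\sum_{D_1\subseteq W\subseteq D}\lambda^{|W\setminus D_1|}\kappa(W),\qquad\text{given } D^{\rm x}\subseteq D_1\subseteq D,$$
*is robustly hard, even when every constant outside $C$ occurs in a bounded number of tuples. Rootlessness is decidable from the values of $\kappa$ on databases with at most $q$ tuples.*

The algorithm works on *keyed* schemas. In these, each endogenous relation has one key, possibly consisting of all attributes, and no other FD. A *block* is a maximal set of tuples of one endogenous relation with the same key. An endogenous tuple is *$C$-ground* if its key is inside $C$. A database is *$C$-free* if it is consistent and has no $C$-ground tuple. If $Y$ is consistent and $A$ is $C$-free, then $Y\oplus_CA$ is consistent.

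Let $q\ge2$ bound the number of atoms in each disjunct of $Q$, and let $C$ contain the constants of $Q$. Write $A\le_CB$ if $M\to_CB$ for every $M\subseteq A$ with $|M|\le q$. This is a preorder in which $\oplus_C$ is a least upper bound. A function is *$C$-invariant* if it is constant on the equivalence classes of this preorder. The $0/1$-valued function $Q$ is $C$-invariant.

A *pattern* is a nonempty $C$-free database with at most $q$ tuples, taken up to copies over $C$. There are finitely many. A pattern $P$ acts on $C$-invariant functions by $(Pf)(A)=f(A\oplus_CP)$. These operators are idempotent and commute. For a set $\mathcal P$ of patterns and $S\subseteq\mathcal P$, put
$$e_S=\prod_{P\in S}P\prod_{P\in\mathcal P\setminus S}(1-P),\qquad B_S=\bigoplus_{P\in S}P,\qquad \chi_S(A)=[A\le_CB_S].$$
Here $[\cdot]$ is the truth value, and $\sum_Se_S=1$.

**Lemma 2.7.** *Let $A$ be $C$-free, and suppose all patterns contained in $A$ belong to $\mathcal P$. For every $Y$ and every $C$-invariant $f$,*
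$$(e_Sf)(Y\oplus_CA)=\chi_S(A)\,(e_Sf)(Y).$$

*Proof.* If $A\le_CB_S$, then the copy of $B_S$ added by $e_S$ absorbs $A$. Otherwise $A$ contains a pattern $P\in\mathcal P\setminus S$. Adding another copy of $P$ does not change the left side, and $Pe_S=0$. ∎

**Definition 2.8.** Let $\mathcal P$ consist of all patterns over $C$. A triple $(C,S,Y)$ is *active* if $Y$ is consistent and $(e_SQ)(Y)\ne0$. A *witness* consists of an active triple, a database $H$ without $C$-ground tuples, and a family of nonempty consistent sets $X$ of endogenous tuples of $H$, such that:

- each $X$ is inclusion-minimal with $\chi_S(H^{\rm x}\cup X)=0$;
- the family is *block-connected*, that is, connected by the relation "meet a common block";
- no constant outside $C$ occurs in the keys of all tuples of the family.

A *block weighting* gives rational weights to the *outcomes* of each block, which are its tuples and "no tuple". The weights in a block sum to 1 and may be negative. We write $\mathbb E[f]$ for the sum of $f$ over all choices of one outcome per block, weighted by the product of the chosen weights. Exogenous tuples are always present.

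**Theorem 2.9.** *For a UCQ $Q$ over a keyed schema, one can compute a number $n_Q$ with the following property. If $Q$ has no witness with $|C|\le n_Q$, then $\mathbb E[Q]$ is computable in PTIME.*

An implied FD $X\to a$ with $a\notin X$ is *minimal* if no proper subset of $X$ determines $a$. Following [11], call $\Sigma$ a *chain* if, in each relation, the left sides of the minimal FDs are pairwise comparable. The next two lemmas are proved in Appendix A.

**Lemma 2.10.** *If $\Sigma$ is not a chain and $Q$ has a consistent model, then case 2 of Theorem 2.2 holds, and counting the repairs that satisfy $Q$ is robustly hard.*

**Lemma 2.11.** *If $\Sigma$ is a chain, one can compute a UCQ $Q^\circ$ over a keyed schema such that $\mathrm{WMC}(\Sigma,Q)$ reduces to computing $\mathbb E[Q^\circ]$. From every active triple of $Q^\circ$ one can compute a local constraint $\kappa$ on the original schema such that:*

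1. *if $\kappa$ is rootless, then case 2 of Theorem 2.2 holds;*
2. *if the triple belongs to a witness, then $\kappa$ is rootless.*

*Proof of Theorem 2.2.* Suppose $\Sigma$ is not a chain. Test whether $Q$ has a consistent model, for which $q$ tuples suffice. If it has none, the count is 0. Otherwise apply Lemma 2.10.

Suppose $\Sigma$ is a chain. In an active triple, $Y$ can be replaced by an equivalent subset of computably bounded size: keep one copy of each subset with at most $q$ tuples. So it suffices to examine finitely many active triples of $Q^\circ$ with $|C|\le n_{Q^\circ}$. Test their constraints for rootlessness. If one is rootless, case 2 holds. Otherwise there is no witness with $|C|\le n_{Q^\circ}$, and Theorem 2.9 gives case 1. ∎

## 3 Hardness of Rootless Constraints

This section proves Theorem 2.6. We reduce from one of two known problems. Counting independent sets is #P-hard [15] and $\#_p\mathrm P$-hard for every prime [8]. Counting perfect matchings is #P-hard and, by the same reduction, $\#_p\mathrm P$-hard for every odd prime [17].

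### 3.1 The Gadget Database

**Lemma 3.1.** *If $\kappa$ is rootless, there is a database $H$ with tuples $t,t'$ joined by a path of links, such that the following holds. Let $U$ and $V$ be the sets of constants outside $C$ in $t$ and $t'$. Then no $C$-connected subset of $H$ with at most $q$ tuples meets both $U$ and $V$. Moreover, every endogenous tuple of $H$ lies in a link.*

*Proof.* Take a family of links of a database $H_0$ as in Definition 2.5. Choose a closed walk $t_0,X_1,t_1,\dots,X_m,t_m=t_0$ through all its tuples, with $t_{i-1},t_i\in X_i$. Continue it periodically up to index $n=(q+1)m+1$.

By (K1), $H_0^{\rm x}\cup X_i$ contains a set $M_i$ with $|M_i|\le q$ and $\kappa(M_i)=0$. Minimality gives $X_i\subseteq M_i$. Form $M_1\oplus_C\dots\oplus_CM_n$, and for each $i<n$ identify the constants of the two copies of $t_i$ in $M_i$ and $M_{i+1}$. Call the result $H$. Since $H\to_CH_0$, (K1) and (K3) show that the copy of each $X_i$ is a link of $H$.

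Let $t$ be the copy of $t_0$ in $M_1$, and $t'$ the copy of $t_n$ in $M_n$. Each constant outside $C$ occurs in an interval of at most $m$ copies, because no $m$ consecutive tuples of the walk share such a constant. A $C$-connected set of at most $q$ tuples meeting $U$ and $V$ would give at most $q+1$ such intervals covering $[1,n]$. This is impossible. ∎

The treewidth of $H$ is bounded in terms of $|C|$, $q$ and the arities. Hence $\kappa$ is rootless iff some database of that treewidth has two tuples that are joined by links and share no constant outside $C$. This property is expressible in monadic second-order logic on the incidence structure, since links have at most $q$ tuples. Satisfiability of such sentences on finite structures of given treewidth is decidable [5]. This proves the last claim of Theorem 2.6.

Fix $H,U,V$. The sets $U,V$ are disjoint, and they are nonempty by (K2).

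A *gadget* is a database with no endogenous tuple inside $C$, in which each endogenous tuple has weights $(w^0,w^1)$ for being absent and present. Its *worlds* are the subsets containing all exogenous tuples. The weight $w(\omega)$ of a world is the corresponding product. The gadget is *standard* if every endogenous tuple is *deleted* $(1,0)$, *deterministic* $(0,1)$, or *optional* $(1,\lambda)$.

An *edge gadget* has as its database the set $E$ obtained from $H$ by removing the endogenous tuples inside $C\cup U$ or inside $C\cup V$. A *left test* is a database $N$ with $N^{\rm x}\to_{C\cup U}E^{\rm x}$. A *left gadget* is a gadget whose database is a left test.

Write $\oplus$ for $\oplus_{C\cup U}$. For worlds $\omega_1,\dots,\omega_\delta$ of $E$, where $\delta\ge1$, define a function on left tests by
$$\langle\omega_1\oplus\dots\oplus\omega_\delta\rangle(N)=\kappa(N\oplus\omega_1\oplus\dots\oplus\omega_\delta).$$
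The rational span of these functions is a commutative algebra under $\langle A\rangle\langle A'\rangle=\langle A\oplus A'\rangle$. The product is well defined because $N\oplus A'$ is again a left test. A left gadget $\Lambda$ defines the linear functional $\varphi_\Lambda(x)=\sum_Nw(N)x(N)$, where $N$ ranges over its worlds.

Right tests, right gadgets and the functions $\langle\omega\rangle'$ are defined with $V$ in place of $U$. An edge gadget defines the tensor
$$g=\sum_\omega w(\omega)\,\langle\omega\rangle\otimes\langle\omega\rangle'.$$
We also view $g$ as a matrix $g(N,N')$ indexed by left and right tests.

Let $G$ be a simple bipartite graph without isolated vertices. Give each left vertex a fresh copy of $U$ and a left gadget attached to it, and do the same on the right. Call these copies of $U$ and $V$ *terminals*. For each edge, attach a copy of the edge gadget to its two terminals. All constants outside $C$ and the terminals are private to one gadget.

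**Lemma 3.2.** *The weighted sum of $\kappa$ over the worlds of this database is*
$$\sum_{(\omega_e)}\ \prod_ew(\omega_e)\prod_{u\text{ left}}\varphi_{\Lambda_u}\Big(\prod_{e\ni u}\langle\omega_e\rangle\Big)\prod_{v\text{ right}}\varphi_{\Lambda_v}\Big(\prod_{e\ni v}\langle\omega_e\rangle'\Big).$$
*In particular, it depends on the edge gadget only through $g$.*

*Proof.* Every endogenous tuple of $E$ has a private constant, so distinct gadgets share no endogenous tuple.

Let $M$ be $C$-connected with $|M|\le q$. If $M$ met two terminals, a shortest path in $M$ between distinct terminals would pass only through private constants. It would lie in one edge gadget, contrary to Lemma 3.1. So $M$ meets at most one terminal. It therefore lies in the *star* of some vertex, which consists of its gadget and the incident edge gadgets. By (K1), the value of $\kappa$ on a world is the product of its values on the stars. ∎

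### 3.2 Designing the Edge Gadget

**Lemma 3.3.** *For some weights $(1,w_s)$ with all $w_s$ positive rationals, $g$ has rank at least two.*

*Proof.* Consider the multilinear polynomial
$$Z=\sum_X\kappa(H^{\rm x}\cup X)\prod_{s\in X}w_s=Z_{00}+w_tZ_{10}+w_{t'}Z_{01}+w_tw_{t'}Z_{11},$$
where $X$ ranges over sets of endogenous tuples of $H$. Its constant term is 1.

Suppose $g$ always has rank at most one. Lemma 3.2 for a single edge gives $Z_{00}Z_{11}=Z_{10}Z_{01}$ identically, so
$$Z\,Z_{00}=(Z_{00}+w_tZ_{10})(Z_{00}+w_{t'}Z_{01}).$$
Thus no irreducible factor of $Z$ contains both $w_t$ and $w_{t'}$. By multilinearity, $Z$ factors along a partition $(I,I')$ of the tuples that separates $t$ from $t'$. Comparing coefficients,
$$\kappa(H^{\rm x}\cup X)=\kappa(H^{\rm x}\cup(X\cap I))\;\kappa(H^{\rm x}\cup(X\cap I')).$$
Then no link meets both parts, a contradiction. ∎

Call a tuple of $E$ *left-exclusive* if it conflicts with a fresh copy of itself over $C\cup U$. Define *right-exclusive* symmetrically. Every endogenous $s\in E$ lies in a link, so $\kappa(\{s\})=1$. By (K1) and (K2), a left-exclusive tuple therefore meets $U$.

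If $\omega_1\subseteq\omega$ are worlds and $\omega_1$ has no left-exclusive tuple, then
$$\langle\omega\rangle\langle\omega_1\rangle=\langle\omega\rangle.\tag{1}$$
To see this, suppose $\kappa(N\oplus\omega)=1$. Let the copy of $s\in\omega_1$ agree with $s'\in\omega$ on the left side of an FD. These values lie in $C\cup U$, so $s$ has them too. Then $s$ agrees on the right side both with its copy and with $s'$. Hence $N\oplus\omega\oplus\omega_1$ is consistent, and (K3) applies.

**Lemma 3.4.** *There is a standard edge gadget, with no deterministic exclusive tuple, for which $g$ has rank exactly two.*

*Proof.* Start from Lemma 3.3 and make the tuples standard one at a time, keeping the rank at least two. We never make an exclusive tuple deterministic. Let $\omega_0$ consist of the exogenous tuples and those currently deterministic. It has weight 1 and lies in every world of positive weight.

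Suppose the next tuple $s$ is not exclusive. A nonzero $2\times2$ minor of $g$ is a quadratic form in the weights of $s$. It is therefore nonzero at one of $(1,0)$, $(0,1)$, $(1,\lambda)$.

Suppose $s$ is left-exclusive; the right case is symmetric. Write $g=g_0+w_sg_1$. If $g_1=0$, delete $s$. Otherwise there are a world $\omega\ni s$ of positive weight and tests with $\langle\omega\rangle(N_0)=\langle\omega\rangle'(N')=1$. Put $N=N_0\oplus\omega$.

Row $N$ of $g_1$ is zero, since $N$ contains a conflicting copy of $s$. Row $N$ of $g_0$ is nonzero, since by (1) the world $\omega_0$ contributes 1 to its entry at $N'$. If $g_0$ and $g_0+\lambda g_1$ both had rank at most one, all their rows would be multiples of this common row, and so would all rows of $g$. Hence we can make $s$ deleted or optional.

Now choose, among the standard gadgets of rank at least two without deterministic exclusive tuples, one with the fewest optional tuples. Suppose all its optional tuples are exclusive. Its worlds of positive weight are then $\omega=\omega_0\cup X\cup X'$, where the tuples of $X$ meet $U$ and those of $X'$ meet $V$. By (K1) and Lemma 3.1,
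$$\langle\omega\rangle(N)\,\langle\omega\rangle'(N')=\langle\omega_0\cup X\rangle(N)\;\langle\omega_0\cup X'\rangle'(N').$$
Summing over $X$ and $X'$ gives rank at most one, a contradiction.

So some optional tuple is not exclusive. Deleting it or making it deterministic gives matrices $g_0,g_1$, both of rank at most one by minimality. Hence $g=g_0+\lambda g_1$ has rank two. ∎

Fix this gadget. Let $\mathbb A$ be the algebra generated by the $\langle\omega\rangle$ with $w(\omega)>0$, and let $\mathbb A'$ be its right counterpart. By (1), $\langle\omega_0\rangle$ is the unit of $\mathbb A$. Each generator is idempotent or has square zero. Thus $d=\dim\mathbb A$ is finite, and every *character* (unital homomorphism to $\mathbb C$) maps each generator to 0 or 1. The term $\omega_0$ gives
$$(\xi\otimes\eta)(g)>0\quad\text{for all characters }\xi\text{ of }\mathbb A\text{ and }\eta\text{ of }\mathbb A'.\tag{2}$$

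Let $\mathcal U\subseteq\mathbb A$ and $\mathcal V\subseteq\mathbb A'$ be the column and row spaces of $g$. Both have dimension two, and $g$ defines isomorphisms $\Gamma:\mathcal V^*\to\mathcal U$ and $\Gamma':\mathcal U^*\to\mathcal V$.

Choose columns $l,l'$ that span $\mathcal U$. A nonzero column $g(\cdot,N')$ has $\langle\omega_0\rangle'(N')=1$, so every character takes a positive rational value on it. The eigenvalues of multiplication by an element are its character values. Hence $l$ is invertible, and both $l$ and $\rho=l'/l$ have positive rational eigenvalues. The element $\rho$ is not a scalar.

### 3.3 Designing the Vertex Gadgets

For a left gadget $\Lambda$ and $n\ge0$, define a functional on $\mathbb Q[z]$ by
$$\theta_n(f)=\varphi_\Lambda(l^nf(\rho)).$$
Let $m_n$ be the monic generator of the largest ideal contained in its kernel. It divides the minimal polynomial of $\rho$.

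We use a standard consequence of Rolle's theorem. A nonzero function $\sum_ip_i(x)\alpha_i^x$, with real polynomials $p_i$ and distinct $\alpha_i>0$, has fewer than $\sum_i(1+\deg p_i)$ real zeros.

**Lemma 3.5.** *There is a standard left gadget $\Lambda$ such that $\deg m_n\ge2$ for all large $n$.*

*Proof.* Choose tests $N_1,\dots,N_d$ whose evaluation maps form a basis of $\mathbb A^*$. Let $\Lambda=N_1\oplus\dots\oplus N_d$, with indeterminate weights. By (K3), adding the exogenous tuples of the other tests to $N_i$ does not change its evaluation map. So each evaluation map is a specialization of $\varphi_\Lambda$. Hence $\varphi_\Lambda(x)$ is a nonzero polynomial for every nonzero $x\in\mathbb A$.

Put $s_i=\varphi_\Lambda(\rho^i)\ne0$. Suppose $s_is_{i+2}=s_{i+1}^2$ for all $i$. Then $s_i=s_0\gamma^i$ for a rational function $\gamma$. It is a root of the minimal polynomial of $\rho$, so $\gamma\in\mathbb Q$. Now $\varphi_\Lambda(\rho-\gamma)=0$ forces $\rho=\gamma$, a contradiction.

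Thus some $s_is_{i+2}-s_{i+1}^2$ is nonzero. It is a quadratic form in each pair of weights, so we can make the tuples standard one at a time while keeping it nonzero. For the resulting gadget, the function
$$n\mapsto\theta_n(z^i)\,\theta_n(z^{i+2})-\theta_n(z^{i+1})^2$$
has the exponential form above and is nonzero at $n=0$. It is therefore nonzero for all large $n$. It vanishes whenever $\deg m_n\le1$. ∎

Fix $\Lambda$ and its right counterpart. Consider a tree of standard gadgets attached by one edge to a left vertex. By Lemma 3.2, its effect is to multiply the argument of that vertex's functional by a vector of $\mathcal U$. Call such a vector *realizable*, and likewise in $\mathcal V$. The columns $l,l'$ are realizable, by a single right vertex carrying a deterministic test.

**Lemma 3.6.** *Each of $\mathcal U$ and $\mathcal V$ contains infinitely many pairwise independent realizable vectors.*

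*Proof.* Let $n$ be large and $0\le i<n$. To a vertex carrying $\Lambda$, attach $i$ copies of $l'$, $n-1-i$ copies of $l$, and one outgoing edge. This realizes $\Gamma'$ applied to the functional whose values at $l,l'$ are $\theta_n(z^i),\theta_n(z^{i+1})$.

For $(a,b)\ne(0,0)$, the sequence $i\mapsto\theta_n(z^i(a+bz))$ is not identically zero, because $\deg m_n\ge2$. It has fewer than $d$ zeros. So every line through the origin contains fewer than $d$ of these $n$ vectors. Let $n$ grow. The argument for $\mathcal U$ is symmetric. ∎

For the moment, allow a vertex to receive *arbitrary* vectors of $\mathcal U$ or $\mathcal V$ as additional factors. We call these its *inputs*. A graph with gadgets and inputs is a *network*, and its *value* is the sum in Lemma 3.2 with these factors inserted.

Fix $n\ge d+3$ that is large enough for Lemma 3.5, and for both requirements on the right. Choose a monic quadratic divisor $\pi$ of $m_n$, and put $\mathcal A=\mathbb Q[z]/(\pi)$. Identify $\mathcal U$ with $\mathcal A$ by $al+bl'\mapsto a+bz$. In the same way, identify $\mathcal V$ with a two-dimensional algebra $\mathcal B$.

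Each of these algebras is either *split*, that is $\mathbb Q\times\mathbb Q$, or *dual*, that is $\mathbb Q[\nu]/(\nu^2)$. A character of $\mathcal A$ has the form $x\mapsto\xi(x)/\xi(l)$ for a character $\xi$ of $\mathbb A$. So (2) also holds for the characters of $\mathcal A$ and $\mathcal B$.

**Lemma 3.7.** *Let $0\ne\tau\in\mathcal A^*$ and $1\le\delta\le3$. With $n-\delta$ suitable nonzero inputs, a vertex of degree $\delta$ carrying $\Lambda$ computes the form $\tau(x_1\cdots x_\delta)$, where the product is taken in $\mathcal A$. The same holds for $\mathcal B$.*

*Proof.* Reading vectors of $\mathcal U$ as polynomials of degree at most one, we have $\varphi_\Lambda(x_1\cdots x_n)=\theta_n(x_1\cdots x_n)$. For $\deg y\le1$, the functional $x\mapsto\theta_n((m_n/\pi)\,y\,x)$ is defined on $\mathcal A$. By the choice of $m_n$, it is zero only for $y=0$. So every $\tau$ arises from some $y$.

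The polynomial $(m_n/\pi)y$ splits over $\mathbb Q$ and has degree at most $n-3$. Use its linear factors as inputs, and fill the remaining places with $1$. ∎

### 3.4 The Reduction from Independent Sets or Perfect Matchings

**Lemma 3.8.** *For one of these two counting problems, the answer on any graph is, up to a known sign, the value of a network computable in polynomial time. The network has bounded degree, and its inputs come from a fixed finite set of nonzero vectors.*

*Proof.* We may assume that there are no isolated vertices. By exchanging left and right, assume that $\mathcal A$ is split or that both algebras are dual.

Take first a graph of maximum degree three. Make its vertices left vertices, and subdivide each edge by a right vertex. A subdivided edge contributes a tensor in $\mathcal A\otimes\mathcal A$.

Write $g=u\otimes b_0+u'\otimes b_1$. Here $(b_0,b_1)$ are the two primitive idempotents if $\mathcal B$ is split, and $(1,\nu)$ if it is dual. The vectors $u,u'$ are independent. By (2), $u$ has positive character values, and so does $u'$ when $\mathcal B$ is split. Put $y=u'/u$, which is not a scalar.

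Lemma 3.7 lets us choose the functional at the right vertex. We can also multiply both ends of an edge by a unit of $\mathcal A$, by absorbing it into the functionals at the left vertices. Dividing by $u$ in this way, we obtain every nonzero tensor in
$$\operatorname{span}\{1\otimes1,\ y\otimes y\}\ \ (\mathcal B\text{ split}),\qquad\operatorname{span}\{1\otimes1,\ y\otimes1+1\otimes y\}\ \ (\mathcal B\text{ dual}).$$

*Case 1: $\mathcal A$ is split.* The value is a sum over assignments of 0 or 1 to the vertices. Functionals are pairs of vertex weights, and tensors are $2\times2$ edge matrices. Write $y=(y_0,y_1)$, with $y_0\ne y_1$. We have the matrix $(y_iy_j-y_1^2)$ with $y_0,y_1>0$, or the matrix $(y_i+y_j-2y_1)$. In both, the entry at $i=j=1$ is the only zero. Rescaling gives
$$J=\begin{pmatrix}1&1\\1&0\end{pmatrix}.$$
With vertex weights $(1,1)$, the value is the number of independent sets.

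For $\Delta=\operatorname{diag}(1,-1)$ we have $J\Delta J\Delta J=-\Delta$. So a path of length three with inner weights $(1,-1)$ forces its ends to be equal, and its sign can be absorbed at one end. This lets us split vertices of larger degree.

*Case 2: both algebras are dual.* We have the tensor
$$(1\otimes1+\nu\otimes1+1\otimes\nu)\cdot\big((1-\nu)\otimes(1-\nu)\big)=1\otimes1-\nu\otimes\nu.$$
Let every left functional extract the coefficient of $\nu$. The value is then the sum of $(-1)^{|M|}$ over perfect matchings $M$, all of which have the same size. A vertex of larger degree can be split into two vertices joined by a path of length two, which preserves the number of perfect matchings. ∎

### 3.5 Realizing the Inputs Modulo $p$

**Lemma 3.9.** *For all but finitely many primes $p$, every nonzero vector of $\mathcal U$ or $\mathcal V$ modulo $p$ is a scalar multiple of a realizable vector. The realizing tree has size $O(p)$, has degrees and gadgets from a fixed finite set, and can be found in time polynomial in $p$.*

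*Proof.* We treat $\mathcal U$. Take a left vertex with $n-2$ inputs, followed by a right vertex with $n-2$ inputs and an outgoing edge. Supplying $x\in\mathcal U$ to the left vertex produces a vector $Tx\in\mathcal U$. Call $T$ a *transfer map*, and call it realizable if its inputs are. A realizable transfer map sends realizable vectors to realizable vectors.

Let $\mathcal G\subseteq\mathrm{PGL}_2(\mathbb Q)$ be the group generated by the invertible realizable transfer maps. We claim that its Zariski closure $\overline{\mathcal G}$ is $\mathrm{PGL}_2(\mathbb C)$.

If a homogeneous polynomial $f$ vanishes on $\mathcal G$, then $f(T)\det T$ vanishes for all realizable inputs. It is homogeneous in each input, so by Lemma 3.6 it vanishes identically. Hence $\overline{\mathcal G}$ contains every invertible transfer map.

By Lemma 3.7, the transfer maps include $\Gamma J_{\tau'}\Gamma'J_\tau$, where $J_\tau(x)=\tau(x\,\cdot)$. Choose $\tau,\tau'$ so that this map is invertible. Replacing $\tau$ by $\tau(a\,\cdot)$, or $\tau'$ by $\tau'(b\,\cdot)$, shows that $\overline{\mathcal G}$ contains
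$$\mu_a\quad(a\in\mathcal A^\times),\qquad\Gamma\mu_b^*\Gamma^{-1}\quad(b\in\mathcal B^\times),$$
where $\mu$ denotes multiplication. The closures of both families are connected groups.

A line fixed by the first family is a proper ideal of $\mathcal A\otimes\mathbb C$, so it contains no unit. A line fixed by the second is spanned by $\Gamma\eta$ for a character $\eta$ of $\mathcal B$, and this is a unit by (2). So the identity component of $\overline{\mathcal G}$ fixes no line. A proper connected closed subgroup of $\mathrm{PGL}_2(\mathbb C)$ has dimension at most two and is solvable, so it fixes a line by the Lie–Kolchin theorem. This proves the claim.

The commutator word
$$\big[[a^{60},b^{60}],[c^{60},e^{60}]\big]$$
is not identically 1 on $\mathrm{PGL}_2(\mathbb C)$, hence not on $\mathcal G$. Fix finitely many realizable transfer maps generating a subgroup on which it is not identically 1. For all but finitely many $p$, their reductions generate a subgroup of $\mathrm{PGL}_2(\mathbb F_p)$ with the same property.

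We now use Dickson's classification [16, §2]. For $p\ge5$, a subgroup of $\mathrm{PGL}_2(\mathbb F_p)$ that does not contain $\mathrm{PSL}_2(\mathbb F_p)$ fixes a line, or is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. Each such group is metabelian or has exponent dividing 60, so the word is identically 1 on it.

Our subgroup therefore contains $\mathrm{PSL}_2(\mathbb F_p)$ and is transitive on the $p+1$ lines. Since it is finite, inverses of generators are not needed. Breadth-first search finds a product of at most $p$ generators that takes the line of $l$ to any given line. ∎

*Proof of Theorem 2.6.* Exclude the primes excluded by Lemma 3.9. Exclude also those at which $\lambda$ or one of the finitely many tensors in use is undefined, or an input of Lemma 3.8 vanishes.

For any other $p$, replace each input of the network in Lemma 3.8 by a tree from Lemma 3.9. All gadgets are standard, so Lemma 3.2 yields an instance of $\#\kappa$. Modulo $p$, its answer is a known nonzero multiple of the number of independent sets or perfect matchings. This proves $\#_p\mathrm P$-hardness.

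The construction takes time polynomial in $p$ and the size of the graph. Using polynomially many small primes and Chinese remaindering gives #P-hardness. Degrees and gadgets come from a fixed finite set, so every constant outside $C$ occurs in a bounded number of tuples. ∎

## 4 The Algorithm for Keyed Schemas

This section proves Theorem 2.9. Let $k$ bound the arities, and put $\bar Q=1-Q$. Define
$$r_0=1,\qquad r_{m+1}=(k+q+1)(r_m+q+1),\qquad r=r_{k+1}.$$

### 4.1 Branching

A call of the algorithm receives a set $C$, a block-weighted database $D$, and a function
$$f(A)=\sum_Fc_F\,\bar Q(A\oplus_CF),\tag{3}$$
where the $F$ are $C$-free and the $c_F$ are integers. It returns $\mathbb E[f]$. Initially $f=\bar Q$, and $C$ consists of the constants of $Q$. A block is *open* if more than one outcome has nonzero weight. If no block is open, we evaluate $f$ directly.

Otherwise put $C_0=C$. For $j=0,\dots,r-1$, branch over the outcomes of the remaining blocks whose key is inside $C_j$. Weight each branch by its outcomes, and delete the unchosen tuples of these blocks from $D$. Obtain $C_{j+1}$ by adding the constants of the chosen tuples to $C_j$.

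The *level* of a constant is the least $j\le r$ such that it belongs to $C_j$. The level of an endogenous tuple is the least $j\le r$ such that it is $C_j$-ground. If there is no such $j$, the level is $\infty$. A tuple of $D$ of level $j<r$ is now inside $C_{j+1}$.

Let $Z$ consist of $D^{\rm x}$ and the chosen tuples. The *worlds* of the branch are the sets $Z\cup X$, where $X\subseteq D$ is a consistent set of endogenous tuples of level at least $r$.

For $0\le j\le r$, let $\mathcal P_j$ consist of the patterns $P$ over $C_j$ with $P^{\rm x}\to_{C_j}D^{\rm x}$. Branch over subsets $S_j\subseteq\mathcal P_j$, and write $e_j,B_j,\chi_j$ for the associated objects. Put $f_i=e_i\cdots e_0f$, which is $C_i$-invariant. The functions $f_r$ sum to $f$, so it suffices to compute each $\mathbb E[f_r]$.

Call $A$ *tame* if it is consistent, contains $D^{\rm x}$, and has a homomorphism $A^{\rm x}\to D^{\rm x}$ that fixes $C_r$ and all constants of $D$. Let $A^{>j}$ be $A$ without its endogenous tuples of level at most $j$. Put $\chi_{-1}=\bar Q$.

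**Lemma 4.1.** *On tame databases, $f_i$ is an integer combination of terms*
$$\Psi(A)=\prod_{j=-1}^i\chi_j(A_j),\qquad A_j=A^{>j}\cup F_{j+1}\cup\dots\cup F_i.$$
*Each $F_j$ is $C_j$-free, contains a copy of $B_j$, and has fresh constants outside $C_j$. For $j\ge1$ we also have $F_j^{\rm x}\to_{C_j}D^{\rm x}$.*

*Proof.* The databases $A$ and $A\oplus_{C_i}A^{>i}$ are equivalent under $\le_{C_i}$. Apply Lemma 2.7, and then expand $e_i$:
$$f_i(A)=\chi_i(A^{>i})f_i(A)=\chi_i(A^{>i})\sum_{F_i}\pm f_{i-1}(A\cup F_i),$$
where $f_{-1}=f$. Each $A\cup F_i$ is tame, so we can repeat. At the end, merge the database $F$ from (3) into $F_0$. ∎

Every term is a decreasing $0/1$-valued function. Discard the terms of $f_r$ with $\Psi(Z)=0$, since they vanish on all worlds. A *clause* is an inclusion-minimal $X$ for which a given remaining term vanishes on the world $Z\cup X$. Clauses are nonempty and have at most $q$ tuples.

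If $f_r(Z\cup X)\ne0$, the value is unchanged when we keep from $X$ only one clause for each vanishing term. So a search over sets of bounded size either finds a world $W_0$ with $f_r(W_0)\ne0$, or shows that this branch contributes 0. From now on assume that $W_0$ exists.

Expanding $e_r,\dots,e_{i+1}$ gives, for each $i$, a tame database
$$N_i=W_0\cup F_r\cup\dots\cup F_{i+1}\quad\text{with}\quad f_i(N_i)\ne0.\tag{4}$$

### 4.2 Critical Sets

Let $X$ be a nonempty set of endogenous tuples of $D$. For $j\ge0$, call $X$ *$j$-critical* if some tame $C_j$-free $Y\supseteq X$ satisfies
$$\chi_j(Y)=0\quad\text{and}\quad\chi_j(Y-t)=1\ \text{ for all }t\in X.$$
This implies $|X|\le q$. Call $X$ *$(-1)$-critical* if $|X|\le q$.

**Lemma 4.2.** *Let $j\ge0$, and suppose $Q$ has no witness over $C_j$. For every block-connected family of $j$-critical sets, some constant outside $C_j$ occurs in all their keys.*

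*Proof.* Let $H$ be the union of the corresponding databases $Y$, after renaming apart their constants that are neither in $D$ nor in $C_r$. By tameness, adding $H^{\rm x}$ to $Y$ or $Y-t$ does not change the value of $\chi_j$. So each critical set lies in a consistent set $X'$ that is minimal with $\chi_j(H^{\rm x}\cup X')=0$.

By (3) and (4), $e_j\bar Q$ is nonzero on some consistent database. The operator $e_j$ is the sum of the operators $e_S$, formed from *all* patterns over $C_j$, with $S\cap\mathcal P_j=S_j$. Choose such an $S$ with $e_S\bar Q$ nonzero on that database.

No pattern $P\notin S$ satisfies $P\le_{C_j}B_S$, since otherwise $e_S=0$. Hence $\chi_S$ and $\chi_j$ agree on consistent subsets of $H$, whose patterns all belong to $\mathcal P_j$. In particular $S$ omits some pattern. So $e_S$ annihilates constant functions, and $e_SQ=-e_S\bar Q$. If the conclusion failed, the sets $X'$ would complete a witness. ∎

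**Lemma 4.3.** *Let $\Psi$ be a term of $f_i$. Let $A$ be tame, with all its endogenous tuples of level at most $i$ in $D$. Let $X\subseteq A\cap D$ be a nonempty set of endogenous tuples of level at least $i$. Suppose $\Psi(A)=0$ and $\Psi(A-t)=1$ for all $t\in X$.*

*Let $j$ be the largest index with $\chi_j(A_j)=0$. Then some $j$-critical $X'$ with $X\subseteq X'\subseteq A$ has a tuple of every level $\ell$ with $j<\ell\le i$.*

*Proof.* Choose $Y$ minimal with $A_j^{\rm x}\subseteq Y\subseteq A_j$ and $\chi_j(Y)=0$. Choose $M\subseteq Y$ with $|M|\le q$ and $\chi_j(M)=0$. The hypothesis gives $X\subseteq M$.

Suppose $M$ has no tuple of level $\ell$, where $j<\ell\le i$. Since $\chi_\ell(A_\ell)=1$, we have $M\cap A_\ell\to_{C_\ell}B_\ell\subseteq F_\ell$. Each other tuple of $M$ either belongs to some $F_h$ with $h\le\ell$, or has level below $\ell$ and is inside $C_\ell$. These other tuples avoid $X$, and they share only constants of $C_\ell$ with $A_\ell$.

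So the homomorphism extends by the identity to a homomorphism $M\to_{C_\ell}A_j\setminus X$. This gives $\chi_j(A_j\setminus X)=0$, contradicting $\Psi(A-t)=1$.

Let $X'$ consist of $X$ and the tuples of $M$ with level in $(j,i]$. For $j\ge0$, the database $Y$ shows that $X'$ is $j$-critical. For $j=-1$, use $|X'|\le q$. ∎

**Lemma 4.4.** *If $X$ is $i$-critical and $i\ge0$, then for some $j<i$ there is a $j$-critical $X'\supseteq X$ with a tuple of every level strictly between $j$ and $i$.*

*Proof.* For $i=0$, take $X'=X$. For $i>0$, let $Y$ show that $X$ is $i$-critical, and let $N$ be a fresh copy of $N_i$ over $C_i$. Lemma 2.7 gives
$$f_i(N\cup Y)=0,\qquad f_i(N\cup(Y\setminus X))=f_i(N)\ne0.$$
Expand $e_i$. For some $F_i$, the tame database $A=N\cup Y\cup F_i$ has $f_{i-1}(A)\ne f_{i-1}(A\setminus X)$. So some term $\Psi$ of $f_{i-1}$ has $\Psi(A)=0$ and $\Psi(A\setminus X)=1$.

For $t\in X$ we have $Y-t\le_{C_i}B_i\subseteq F_i$. Hence $(A-t)_j\le_{C_i}(A\setminus X)_j$ for all $j<i$, and $\Psi(A-t)=1$. The tuples of $A$ of level below $i$ are tuples of $W_0$ inside $C_i$, which copying leaves unchanged. Apply Lemma 4.3 with $i-1$ in place of $i$. ∎

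**Lemma 4.5.** *Suppose $Q$ has no witness over any of $C_0,\dots,C_r$. For every block-connected family $\mathcal M$ of clauses, some constant outside $C_0$ occurs in all its keys.*

*Proof.* For a clause $X$, apply Lemma 4.3 to $Z\cup X$ with $i=r$, and then apply Lemma 4.4 repeatedly. We obtain indices $r+1=j_0>j_1>\dots>j_h=-1$ and sets $X\subseteq X_1\subseteq\dots\subseteq X_h$. Each $X_a$ is $j_a$-critical and has a tuple of every level strictly between $j_a$ and $j_{a-1}$.

Let $\sigma(X)\subseteq[0,r]$ be the set of skipped indices. It has at most $q$ elements, since $|X_h|\le q$. Put $\sigma(\mathcal M)=\bigcup_{X\in\mathcal M}\sigma(X)$. If some $j\in[0,r]$ is missing from $\sigma(\mathcal M)$, Lemma 4.2 gives the conclusion. We show that such a $j$ exists.

Call $\ell\ge1$ a *start* of a block-connected family if its set $\sigma$ contains $\ell$ but not $\ell-1$. In that case every clause of the family lies in an $(\ell-1)$-critical set, and one of these sets has a tuple of level $\ell$. By Lemma 4.2:

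$(*)$ If $\ell$ is a start, every key in the family contains a constant of level exactly $\ell$.

We prove the following by induction on $m$. If $\mathcal M$ is block-connected and $\sigma(\mathcal M)$ contains an interval $I$ of at least $r_m$ integers, then some key in $\mathcal M$ contains constants of $m$ distinct levels in $I$. The case $m=0$ is trivial.

For $m+1$, choose $X\in\mathcal M$ with $\max I\in\sigma(X)$, and choose $t\in X$. Remove from $I$ the set $\sigma(X)$ and the levels of the constants in the key of $t$. At most $k+q$ integers are removed, so an interval $I'$ of at least $r_m+q+1$ integers remains.

Grow $\{X\}$ into $\mathcal M$ one clause at a time, staying block-connected. By $(*)$, no intermediate family has a start in $I'$. So the covered part of $I'$ is always an initial segment. It begins empty and grows by at most $q$ at each step.

Stop when this segment first has at least $r_m$ integers. The current family then misses $\max I'$ and covers $\max I$, so it has a start in $(\max I',\max I]$. By induction, one of its keys has $m$ distinct levels in $I'$. By $(*)$, that key also has the level of the start. This completes the induction.

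A key has at most $k$ constants and $r=r_{k+1}$. Hence $\sigma(\mathcal M)\ne[0,r]$. ∎

### 4.3 The Recursion

Group the blocks into the components connected by clauses, using the clauses of all terms together. Blocks in no clause do not affect $f_r$. Let $\mathcal K_0$ be the union of the components that contain a block of level $r$. Write $X_{\mathcal K}$ for the part of $X$ in the blocks of $\mathcal K$.

A clause $X$ outside $\mathcal K_0$ has no tuple of level $r$. Lemma 4.3 then forces $j=r$, that is, $\chi_r(D^{\rm x}\cup X)=0$. The factor $\chi_r$ is common to all terms. Therefore, on every world,
$$f_r(Z\cup X)=f_r(Z\cup X_{\mathcal K_0})\prod_{\mathcal K}\chi_r(D^{\rm x}\cup X_{\mathcal K}),\tag{5}$$
where $\mathcal K$ ranges over the components outside $\mathcal K_0$. The factors use disjoint blocks, so their expectations multiply.

We compute them by recursive calls on $f_r$, which has the form (3) over every finite superset of $C_r$. In these calls, the blocks of level below $r$ stay fixed to their chosen outcomes.

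- For $\mathcal K_0$, fix all remaining blocks outside it to "no tuple", and use the set $C_r$. By Lemma 4.5, each of its components has a common key constant outside $C_0$. That constant lies in $C_r$, since it occurs in a key of level $r$.
- For another component $\mathcal K$, let $a\notin C_0$ be a common key constant, and use $C_r\cup\{a\}$. Fix $\mathcal K_0$ as in $W_0$, and fix the remaining blocks outside $\mathcal K$ to "no tuple". Divide the result by the first factor of (5) at $W_0$, which is nonzero.

In each recursive call, every open block has gained a key constant that belongs to the new set $C$ but not to the old one. So the recursion has depth at most $k+1$.

The number of blocks with key inside $C_j$ is bounded in terms of $|C_j|$ and the schema. Hence all sets $C_j$ in all calls have size at most a computable number $n_Q$, and all combinations (3) have bounded size. Each call makes polynomially many recursive calls. Each returned number is the expectation of a bounded integer-valued function, so it has polynomial bit length. This proves Theorem 2.9. ∎

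## 5 Conclusions

We proved decidable dichotomies for generalized model counting and for repair counting, for all Boolean UCQs and all sets of FDs. In both problems, hardness persists modulo all but finitely many primes. We have not classified the complexity at the exceptional primes, which exist by Proposition 1.1. Our decision procedure is also not efficient, and it would be useful to have a syntactic criterion like the one known for self-join-free queries [4].

## Appendix A: Proofs of Lemmas 2.10 and 2.11

### A.1 Dependencies That Are Not a Chain

Take one binary relation in which each attribute determines the other, and let $\kappa$ test consistency. This is a local constraint over $\emptyset$. The tuples $(1,2),(3,2),(3,4)$ show that it is rootless. Consistent sets are matchings in a bipartite graph, and deterministic edges can be removed together with their endpoints. By Theorem 2.6, the sum of $\lambda^{|M|}$ over the matchings $M$ of a bounded-degree bipartite graph is robustly hard.

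We adapt the reduction of [11]. Let $X\to a$ and $X'\to a'$ be minimal FDs of a relation $R$ with incomparable left sides. Let $O$ be the closure of $X\cap X'$ under $\Sigma$. By minimality, $a,a'\notin O$.

Fix a consistent model $M_0$ of $Q$, and use fresh constants for the vertices and edges of the graph. For each edge $(u,v)$, create an $R$-tuple with the following values:

- on the closure of $\emptyset$, the values shared by the $R$-tuples of $M_0$, or fixed values if there are none;
- on the rest of $O$, one fixed fresh constant;
- $u$ on $X\setminus O$, $v$ on $X'\setminus O$, and the constant of the edge elsewhere.

Two tuples that agree exactly on a closed set of attributes do not conflict. So tuples of disjoint edges do not conflict, and no new tuple conflicts with $M_0$. Tuples of adjacent edges violate one of the two FDs. Thus the consistent subsets containing $M_0$ correspond to matchings, and all of them satisfy $Q$.

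Repairs correspond to maximal matchings. After a pendant edge is attached to every vertex, the maximal matchings of the new graph correspond bijectively to all matchings of the old one. This proves Lemma 2.10. ∎

### A.2 Encoding a Chain by Keys

For an endogenous relation $R$, let $X_1\subsetneq\dots\subsetneq X_n$ be the left sides of its minimal FDs. Let $L_i$ be the closure of $X_i$, and put $K_i=X_i\cup L_{i-1}$, with $L_0=\emptyset$. Minimality gives
$$K_1\subsetneq L_1\subsetneq K_2\subsetneq\dots\subsetneq L_n,$$
and the FDs of $R$ are equivalent to $\{K_i\to L_i\}$. Let $K_{n+1}=L_{n+1}$ be the set of all attributes.

For $i\le n+1$, introduce a relation $R_i$ on $L_i$ with key $K_i$. Put
$$\mathrm{enc}(t)=\{R_i(t[L_i]):i\le n+1\},\qquad\mathrm{dec}(A)=\{t:\mathrm{enc}(t)\subseteq A\}.$$
Exogenous tuples encode themselves. A database is consistent iff its encoding is, and $\mathrm{dec}$ preserves consistency. Define $Q^\circ(A)=Q(\mathrm{dec}(A))$. This is a UCQ, obtained by replacing each atom by its encoding.

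Let $D$ be a weighted database. For a block or tuple $b$ of some $R_i$ with $i\le n$, let $z(b)>0$ be the total weight of the consistent sets of $R$-tuples of $D$ that extend $b$. For a block, this means extending its key.

For a tuple $s$, the number $z(s)$ is a product over the blocks of $R_{i+1}$ below it, where the block of $R_{n+1}(t)$ contributes $1+w_t$. For a block $\beta$, every nonempty consistent set extends exactly one $s\in\beta$, while the empty set extends all of them. Hence
$$z(\beta)=\sum_{s\in\beta}z(s)+1-|\beta|.$$

Give $s\in\beta$ the weight $z(s)/z(\beta)$, and give "no tuple" the weight $(1-|\beta|)/z(\beta)$. Give $R_{n+1}(t)$ the weight $w_t/(1+w_t)$, and its absence the weight $1/(1+w_t)$. By downward induction on $i$, decoding these choices gives each consistent set its normalized weight. So $\mathrm{WMC}(\Sigma,Q)$ is $\mathbb E[Q^\circ]$ times the total weight, which the recurrences above compute.

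### A.3 The Constraint of an Active Triple

Let $(C,S,Y)$ be active, and put $\alpha=(e_SQ^\circ)(Y)\ne0$. Call an endogenous tuple $t$ *admissible* if it is not inside $C$, and each $C$-ground tuple of $\mathrm{enc}(t)$ is a tuple of $Y$ inside $C$. All exogenous tuples are admissible. Since $Y$ is consistent, conflicting admissible tuples share a constant outside $C$.

Let $\mathrm{enc}'$ be $\mathrm{enc}$ with the $C$-ground tuples omitted. Let $\mathrm{dec}'(A)$ consist of the admissible $t$ with $\mathrm{enc}'(t)\subseteq A$. Define
$$\kappa(T)=\chi_S(\mathrm{enc}'(T))$$
if $T$ is consistent and admissible, and $\kappa(T)=0$ otherwise.

Expand $e_S$ as a signed sum of operators, each adding a $C$-free database $F$, and put $Y_F=\mathrm{dec}(Y\oplus_CF)$. For $C$-free $A$,
$$\mathrm{dec}(Y\oplus_CF\oplus_CA)=Y_F\oplus_C\mathrm{dec}'(A).$$
Indeed, $R_{n+1}(t)$ contains all constants of $t$. If it lies in $Y\oplus_CF$, so does all of $\mathrm{enc}(t)$. If it lies in $A$, then the non-ground tuples of $\mathrm{enc}(t)$ lie in $A$, and the ground ones are tuples of $Y$ inside $C$. Lemma 2.7 now gives
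$$\alpha\,\chi_S(A)=\sum_F\pm\,Q\big(Y_F\oplus_C\mathrm{dec}'(A)\big).$$

For consistent admissible $T$ we have $\mathrm{dec}'(\mathrm{enc}'(T))=T$. Therefore $Y_F\oplus_CT$ is consistent, and
$$\alpha\,\kappa(T)=\sum_F\pm\,Q(Y_F\oplus_CT),\qquad\chi_S(A)=\kappa(\mathrm{dec}'(A)).\tag{6}$$

*The constraint is local.* Condition (K2) is immediate, and $\kappa$ is decreasing. Inadmissibility and inconsistency are exhibited by $C$-connected sets of at most two tuples. Any minimal set on which $\chi_S$ vanishes is $C$-connected and has at most $q$ tuples. Given such a subset of $\mathrm{enc}'(T)$, choose for each of its tuples one tuple of $T$ that produces it. This proves (K1).

Suppose $\kappa(T)=1$, and let $T'\to_CT$ be consistent and admissible. Then $T\oplus_CT'$ is consistent, admissible, and homomorphically equivalent to $T$ over $C$. By (6), $\kappa(T\oplus_CT')=1$, and so
$$\kappa(T')=1.\tag{7}$$
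This implies (K3).

*Proof of item 1.* In an instance of $\#\kappa$, delete the inadmissible tuples, or answer 0 if one of them is deterministic. By (6), $\alpha$ times the answer is a fixed signed sum of values of $\mathrm{GFOMC}_\lambda(\Sigma,Q)$, each with a deterministic copy of some $Y_F$ added. This also works modulo every prime that does not divide $\alpha$ or the denominator of $\lambda$. The added tuples create no conflicts, and all other conflicts pass through constants outside $C$. So Theorem 2.6 gives case 2 of Theorem 2.2.

*Proof of item 2.* Let $H$ and a family of sets $X$ complete a witness. By (6) and minimality, each $X$ equals $\mathrm{enc}'(T_X)$ for a set $T_X$ that is minimal with $\kappa(H^{\rm x}\cup T_X)=0$.

The *first block* of an admissible endogenous tuple $t$ is the block of $R_i(t[L_i])$ for the least $i$ with $t[K_i]$ not inside $C$. The constants of its key occur in all keys of $\mathrm{enc}'(t)$. If $\mathrm{enc}'(t)$ and $\mathrm{enc}'(t')$ meet a common block, then $t$ and $t'$ have the same first block.

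Thus the sets $T_X$ connect the first blocks of their tuples, and the keys of these blocks have no common constant outside $C$. In particular, there are at least two first blocks. Discard the singleton sets $T_X$. The remaining ones are links, and they still connect all the first blocks.

For each first block $\beta$ of $R_i$, let $t_\beta$ be the $R$-tuple that has its key on $K_i$ and distinct fresh constants elsewhere. Let $t$ be a tuple of a remaining link with first block $\beta$. If $i=n+1$, then $t=t_\beta$. Otherwise $t_\beta$ is admissible, conflicts with $t$, and maps onto $t$ by moving only its fresh constants. By (7), $\{t,t_\beta\}$ is a link.

In the database formed by $H^{\rm x}$ and all these tuples, the links are connected through shared tuples. No constant outside $C$ occurs in every $t_\beta$. So $\kappa$ is rootless. ∎

## Appendix B: Proof of Theorem 2.3

If $\Sigma$ is not a chain, then either the count is always 0 or Lemma 2.10 applies. So assume $\Sigma$ is a chain, and use the notation of A.2.

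For each relation $R$, list the attribute sets $K_1,L_1,\dots,K_n,L_n$, followed by the set of all attributes if it is not already listed. The projections of the $R$-tuples onto these sets form a forest. A repair keeps all roots, one child of each reached $K_i$-node with $i\le n$, and all children of every other reached node [4, 11]. So the number $y(b)$ of repairs below a node $b$ is computable by sums and products.

Define an auxiliary schema with one relation for each listed set. The relation on $L_i$, for $i\le n$, has key $K_i$. The other relations are exogenous. Call a tuple of an auxiliary database $W$ *live* if its projections onto all earlier listed sets are in $W$. Let $\mathrm{out}(W)$ contain, for each live tuple, the $R$-tuple obtained by *padding* it with distinct fresh constants. Put $Q^*(W)=Q(\mathrm{out}(W))$.

Homomorphisms preserve liveness and extend to the padding constants. Minimal models of $Q^*$ have computably bounded size. So $Q^*$ is equivalent to a UCQ that we can compute. Apply Theorem 2.2 to it.

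*Suppose case 1 holds.* Given $D$, form the auxiliary database of all its projections. Give each tuple $s$ of a block $\beta$ the weight $x\,y(s)/y(\beta)$. By interpolation, extract the coefficient of $x^m$, where $m$ is the number of blocks.

This coefficient is the probability of $Q^*$ when each block independently chooses $s$ with probability $y(s)/y(\beta)$. Under these choices, the live tuples on all attributes form a uniformly random repair. Every other live tuple extends to one of them, so its padded version is homomorphically redundant. The coefficient is therefore the fraction of repairs that satisfy $Q$, and we obtain their number in PTIME.

*Suppose case 2 holds.* Take an instance $(D,D_1)$ of $\mathrm{GFOMC}_1$ for $Q^*$, with blocks of size at most a constant $b$. We may assume that $D_1$ is consistent, and delete the tuples that conflict with it. The sets being counted, before testing $Q^*$, correspond to independent uniform choices of one outcome per block. A block with a deterministic tuple has only that outcome.

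Let $D'=\mathrm{out}(D)$, omitting the padded version of the key of each block that has a deterministic tuple. In the forest of $D'$, the children of a live key now correspond to the outcomes of its block. The padded key plays the role of "no tuple". The repair selected by a consistent $W$ with $D_1\subseteq W\subseteq D$ is homomorphically equivalent to $\mathrm{out}(W)$. It lacks only the padded keys that have a chosen extension, and these are redundant.

It remains to give all children of each key the same number of repairs. Each $L_n$-node has exactly one. For $i<n$, we can multiply the count of an $L_i$-node by any positive integer $h$. Add $h$ tuples that extend the node, share fresh constants on $K_{i+1}\setminus L_i$, and have distinct fresh constants elsewhere. A repair reaching the node contains exactly one of them, and that tuple is homomorphically redundant.

Work upward through the forest, keeping each count as an explicit product of integers at most $b+1$. Give each child of a key the factors of all its siblings. The counts of the children become equal, and the count of the key is this common value times the number of children. The depth is fixed, so the resulting database has polynomial size.

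A uniformly random repair now makes independent uniform choices at the keys it reaches. So the fraction of repairs satisfying $Q$ equals the fraction of the sets $W$ satisfying $Q^*$. Both totals are known, and their prime factors are at most $b+1$. The reduction therefore works over the integers and modulo every prime larger than $b+1$. Counting the repairs that satisfy $Q$ is robustly hard. ∎
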